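\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\Hs}{\mathbf{H}^{(s)}}
\newcommand{\Fs}{\mathbf{F}^{(s)}}
\newcommand{\ls}{\lambda^{\star}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Synchronization Error Bound for Undirected Networks with Bounded Parameter Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Manaffam, Seyedi, Vosoughi and Javidi bounded the distance of a network of mismatched systems from its average trajectory. Their setting is a connected undirected network with a one-sided Lipschitz nominal field, bounded mismatch and sufficiently strong coupling. We prove their bound, with the same constant and hypotheses, from one identity in which two terms have an evident sign. The proof also gives an explicit time of entry into every ball larger than the limiting one. We determine when finite-time entry into the limiting ball itself is guaranteed, which is not always. For constant mismatch and a bounded regressor, the same idea proves convergence of their decentralized adaptive controller, and of the distributed one under a modified matrix condition. A two-node example shows that the original condition for the distributed controller is insufficient.
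\end{abstract}

\textbf{\textit{Index terms}:} Synchronization, complex networks, parameter mismatch, ultimate boundedness, adaptive control, pinning control.

\section{Introduction}

Identical systems that are coupled strongly enough can approach a common trajectory. Local conditions for this follow from the master stability function of Pecora and Carroll \cite{Pecora}. Global conditions follow from Lyapunov functions, such as the sums of squared pairwise differences of Wu and Chua \cite{WuChua} and the distance from the average used by Lu and Chen \cite{LuChen}.

When the parameters of the systems differ, one expects only that the trajectories stay close. Sun, Bollt and Nishikawa estimated the residual error by linearization \cite{Sun}. Manaffam, Seyedi, Vosoughi and Javidi obtained a global bound in \cite{Allerton} and improved it by a factor $\sqrt2$ in \cite[Theorem~1]{Source}. The improved bound is the main subject of this paper. Its proof in \cite{Source} derives a differential equation for the error, applies Young's inequality with a free parameter, diagonalizes two commuting Laplacians jointly, optimizes the parameter, and invokes an ultimate boundedness theorem.

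Shorter arguments exist for related statements. The closest that we know is that of DeLellis, di Bernardo and Liuzza \cite{DeLellis}; see Step~2 of the proof of Theorem~1 in the arXiv version. They write the error equation in Kronecker form, subtract the field at the average state as in \cite{LuChen}, and apply the Rayleigh bound to each coordinate. That theorem concerns diagonal matrices and fields defined on the whole space. The argument of Chen \cite{Chen21} is brief, but it has identity inner coupling and treats the whole spread of the node fields as a forcing term, so it gives a different bound.

In this paper, we first prove the bound of \cite{Source} under its original hypotheses. The idea is to move the guaranteed part of the coupling, together with the desired decay rate, into the node field before estimating anything. The modified field is monotone and the leftover coupling is positive semidefinite, so both can be discarded. The ingredients are classical. Shifting the field by a linear term and summing over pairs go back to \cite{WuChua}, and the spectral fact we use is the variational description of the algebraic connectivity \cite{Fiedler}. Our contribution is an arrangement of them that leaves nothing else to do. The complete proof is Appendix~\ref{app:main}.

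Next, we settle an endpoint question. The rate in \cite{Source} is written as a maximum over an open interval. Every rate in that interval gives a finite-time bound when the mismatch bound is positive. The supremum need not, and we characterize when it does. Finally, we apply the pairwise summation to the two adaptive controllers of \cite{Source}, for constant mismatch and a regressor that is bounded along solutions. This recovers convergence in the decentralized case. In the distributed case, \cite[Theorem~3]{Source} is false as stated, and we give a counterexample and a corrected condition.

\section{Preliminaries}

\subsection{Notations and Background}

We write $\|\cdot\|$ for the Euclidean norm and $\m A^{(s)}=(\m A+\m A^T)/2$. Matrix inequalities refer to quadratic forms, so $\m A\succeq\m 0$ means $\m A^{(s)}\succeq\m 0$. A vector without a node index is the stack of its $N$ node components. A map $\m g:\Omega\to\R^n$ is \emph{monotone} if
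\[
(\m y-\m z)^T[\m g(\m y)-\m g(\m z)]\ge0\qquad\forall\,\m y,\m z\in\Omega .
\]
We use the elementary fact that $\tr(\m A\m B)=\tr(\m A^{1/2}\m B\m A^{1/2})\ge0$ for symmetric $\m A,\m B\succeq\m 0$.

\subsection{Systems Model}

Consider $N\ge2$ systems
\begin{equation}\label{eq:net}
\dot{\m x}_i=\m f(\m x_i)+\m G(\m x_i)\bg_i-\sum_{j=1}^N l_{ij}\m H\m x_j+\m u_i ,
\end{equation}
with states $\m x_i\in\Omega\subseteq\R^n$, mismatches $\bg_i\in\mathcal P\subseteq\R^m$ and inputs $\m u_i$. Here $\m G$ is the regressor, $\m H$ is the inner coupling matrix, and the Laplacian $\m L=[l_{ij}]$ has zero row sums. As in \cite{Source}, we study solutions that remain in $\Omega$ for $t\ge t_0$. They need only be locally absolutely continuous, and differential relations are understood almost everywhere. The hypotheses are those of \cite{Source}.

\begin{assumption}\label{as:graph}
The network is connected and undirected: $\m L$ is symmetric, with eigenvalues $\mu_1\ge\dots\ge\mu_{N-1}>\mu_N=0$.
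\end{assumption}

\begin{assumption}\label{as:f}
For some $\m F\succeq\m 0$ and all $\m y,\m z\in\Omega$,
\[
(\m y-\m z)^T[\m f(\m y)-\m f(\m z)]\le(\m y-\m z)^T\m F(\m y-\m z).
\]
\end{assumption}

\begin{assumption}\label{as:d}
For some $\boldsymbol\Gamma\succeq\m 0$ and $\bg_c$, we have $\|\m G(\m y)\bg\|\le\delta\triangleq(\bg_c^T\boldsymbol\Gamma\bg_c)^{1/2}$ on $\Omega\times\mathcal P$.
\end{assumption}

The matrices $\m F$ and $\m H$ need not be symmetric, and $\Omega$ need not be convex.

\subsection{Problem Statements}

\begin{problem}
With zero input and possibly time-varying mismatches, bound the distance of the states from their average, and bound the time after which this estimate holds.
\end{problem}

\begin{problem}
With constant mismatches, find conditions under which the adaptive controllers of \cite{Source} drive every state to a given solution $\m s(t)\in\Omega$ of $\dot{\m s}=\m f(\m s)$.
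\end{problem}

\section{Analytical Results}

\subsection{Boundedness of the Synchronization Error}

\subsubsection{Error development}
Let $\bar{\m x}=\frac1N\sum_i\m x_i$ and $\m e_i=\m x_i-\bar{\m x}$. We need no differential equation for $\m e$, only the fact that $\sum_i\m e_i=\m 0$. Call $\lambda>0$ \emph{admissible} if
\begin{equation}\label{eq:cond}
\m F-\mu_i\Hs+\lambda\m I_n\prec\m 0,\qquad i=1,\dots,N-1 .
\end{equation}
Let $\ls$ be the supremum of the admissible rates, and put
\[
\mu\triangleq\mu_{N-1},\qquad r\triangleq\sqrt N\,\delta/\ls .
\]
Thus $r$ is the bound stated in \cite[Theorem~1]{Source}.

\subsubsection{Results and discussion}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:graph}--\ref{as:d} hold, let all $\m u_i=\m 0$, and suppose that an admissible rate exists. The mismatches may vary in time. Then, for all $t\ge t_0$,
\begin{equation}\label{eq:main}
\|\m e(t)\|^2-r^2\le\big(\|\m e(t_0)\|^2-r^2\big)\exp\big(-\ls(t-t_0)\big).
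\end{equation}
Hence the error is uniformly ultimately bounded and $\limsup_{t\to\infty}\|\m e(t)\|\le r$. For every $\varepsilon>r$, we have $\|\m e(t)\|\le\varepsilon$ whenever
\begin{equation}\label{eq:time}
t\ge t_0+\frac1{\ls}\ln\max\Big\{1,\frac{\|\m e(t_0)\|^2}{\varepsilon^2-r^2}\Big\}.
\end{equation}
In particular, if $\delta>0$, then for every admissible $\lambda$ the bound
\begin{equation}\label{eq:bound}
\|\m e(t)\|\le\sqrt{N\bg_c^T\boldsymbol\Gamma\bg_c/\lambda^2}
\end{equation}
holds from a finite time on.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
The proof uses none of the lemmas of \cite{Source}. It has no error system, Kronecker product or change of coordinates, and it needs no parameter optimization or stability theorem. Unlike the centering argument of \cite{LuChen,DeLellis}, it never evaluates $\m f$ at $\bar{\m x}$, which may lie outside $\Omega$. It also treats all coordinates at once, for nondiagonal $\m F$ and $\m H$.
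\end{remark}

In \cite{Source}, $\ls$ is called the maximum admissible rate, and \eqref{eq:bound} is asserted in finite time for $\lambda=\ls$. Since \eqref{eq:cond} is strict, this maximum does not exist. The proof there reaches the radii corresponding to $\ls-\epsilon$ with $\epsilon>0$, all of which Theorem~\ref{thm:main} covers. The next result decides the remaining case. It is not used in the proof of Theorem~\ref{thm:main}.

Call $\m v=(\m v_1,\dots,\m v_N)$ a \emph{balanced mode} if, for every $i$, $\|\m v_i\|=1$ and
\begin{equation}\label{eq:mode}
\sum_j l_{ij}\m v_j=\mu\m v_i,\qquad(\mu\Hs-\Fs)\m v_i=\ls\m v_i .
\end{equation}

\begin{proposition}\label{prop:end}
Fix $\m L$, $\m F$, $\m H$ as in Theorem~\ref{thm:main}, and fix $\delta>0$.

(a) If there is no balanced mode, every solution covered by Theorem~\ref{thm:main} satisfies $\|\m e(t)\|\le r$ from a finite time on.

(b) If there is a balanced mode, some network with these data and constant mismatches satisfies the hypotheses of Theorem~\ref{thm:main} and has a solution with $\|\m e(t)\|>r$ for all $t$ and $\|\m e(t)\|\to r$.
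\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:end}.
\end{IEEEproof}

\begin{remark}
Case (a) holds, for example, if $\mu$ is simple and the entries of its eigenvector do not all have the same modulus. Case (b) holds for every complete graph with equal weights and even $N$: give half the nodes a unit vector satisfying the second equation in \eqref{eq:mode}, and give the other half its negative. So, in general, neither the radius nor the restriction $\varepsilon>r$ in Theorem~\ref{thm:main} can be improved.
\end{remark}

\subsection{Compensation for Constant Uncertainties}

\subsubsection{Error development}
Both controllers of \cite{Source} have the form
\begin{align}
\m u_i&=-\sum_j b_{ij}\m H\m x_j-z_i\m H(\m x_i-\m s)-\m G(\m x_i)\hat\bg_i,\label{eq:u}\\
\dot{\hat\bg}_i&=k_i\m G^T(\m x_i)\Big(\sum_j c_{ij}\m x_j+z_i'(\m x_i-\m s)\Big).\label{eq:est}
\end{align}
Here $k_i>0$, $z_i,z_i'\ge0$, and $\m B=[b_{ij}]$ and $\m C=[c_{ij}]$ are Laplacians. The matrix $\m C$ is symmetric, with $c_{ij}\le0$ for $i\ne j$. (The gain $z_i$ is printed as $g_i$ in the distributed input of \cite{Source}.) Put
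\[
\m M=\m L+\m B+\diag(z_i),\qquad\m P=\m C+\diag(z_i').
\]
The decentralized controller has $\m B=\m C=\m 0$ and $\m P=\m I_N$. In the distributed controller, $\m C$ is connected and some $z_i'>0$. In both cases $\m P\succ\m 0$ \cite{Pinning}. With $\m w_i=\m x_i-\m s$ and $\tilde\bg_i=\bg_i-\hat\bg_i$, the closed loop is
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot{\m w}_i&=\m f(\m x_i)-\m f(\m s)-\sum_j m_{ij}\m H\m w_j+\m G(\m x_i)\tilde\bg_i,\\
\dot{\tilde\bg}_i&=-k_i\m G^T(\m x_i)\sum_j p_{ij}\m w_j .
\end{aligned}
\end{equation}

\subsubsection{Results and discussion}

\begin{theorem}\label{thm:adapt}
Let Assumptions \ref{as:graph} and \ref{as:f} hold and let the mismatches be constant. Suppose that $\m G$ is bounded on $\Omega$, or that $\m s$ is bounded and $\m G$ is bounded on bounded sets. If $\m P\succ\m 0$ and
\begin{equation}\label{eq:S}
\m S\triangleq(\m P\m M\otimes\m H)^{(s)}-\m P\otimes\Fs\succ\m 0,
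\end{equation}
then under \eqref{eq:u}--\eqref{eq:est} the estimates stay bounded and $\m x_i-\m s\to\m 0$ for every $i$. If $\m M$ is symmetric and commutes with $\m P$, then \eqref{eq:S} is equivalent to
\begin{equation}\label{eq:old}
\m F-\nu\Hs\prec\m 0\quad\text{for every eigenvalue $\nu$ of $\m M$}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:adapt}.
\end{IEEEproof}

\begin{remark}
The case $\m P=\m I_N$ gives the convergence in \cite[Theorem~2]{Source}. The standing Assumption~\ref{as:d} of that paper makes $\m G$ bounded on $\Omega$ when $\mathcal P$ spans $\R^m$. Our bound on $(\m w,\tilde\bg)$ is uniform in $t_0$, but we do not claim a uniform rate of convergence.
\end{remark}

\begin{remark}
Theorem~3 of \cite{Source} asserts convergence under \eqref{eq:old} without commutation. Its proof takes a product of two positive definite matrices to have a positive definite quadratic form. Section~\ref{sec:counter} shows that both this step and the assertion fail.
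\end{remark}

\section{Numerical Examples}

\subsection{The Lorenz Network}

We take the constants of the Lorenz example in \cite{Source} as given. There $N=\mu=50$, $\m H=10\m I_3$, the largest eigenvalue of $\Fs$ is $22+\sqrt{362}$, and $\delta^2\approx3526.8$. Hence $\ls\approx458.97$ and $r\approx0.915$. By \eqref{eq:time}, a solution in $\Omega$ with $\|\m e(t_0)\|\le100$ satisfies $\|\m e(t)\|\le0.92$ for all $t\ge t_0+0.031$.

\subsection{A Counterexample for the Distributed Controller}\label{sec:counter}

Take two scalar systems on $\Omega=\R$ with
\begin{gather*}
f(x)=x,\quad F=1,\quad H=2,\quad G(x)=1+\cos(\pi x/2),\\
\m L=\m C=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\quad\m B=\m 0,\quad s\equiv0,\\
(z_1,z_2)=(0,2),\quad(z_1',z_2')=(0,1),\quad(\gamma_1,\gamma_2)=(0,1).
\end{gather*}
Assumptions \ref{as:graph}--\ref{as:d} hold with $\mathcal P=[-1,1]$. The eigenvalues of $\m M$ are $2\pm\sqrt2>1/2$, so \eqref{eq:old} holds. Now let $(x_1,x_2)=(2,1)$ and $\hat\gamma_1=\hat\gamma_2=0$. Since $G(2)=0$ and $G(1)=1$,
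\begin{align*}
\dot x_1&=2-2(2-1)=0,&\dot{\hat\gamma}_1&=0,\\
\dot x_2&=1-2(-2+3)+1=0,&\dot{\hat\gamma}_2&=k_2(-2+2)=0.
\end{align*}
This is an equilibrium for all gains $k_1,k_2$, so the states do not approach the reference. Here $\m S=\left[\begin{smallmatrix}3&-6\\-6&12\end{smallmatrix}\right]$ is positive semidefinite and singular. The example therefore also shows that \eqref{eq:S} must be strict.

\section{Conclusion}

For connected undirected networks with a one-sided Lipschitz field, bounded mismatch and an admissible rate, the error bound of \cite{Source} follows from one identity and two signs. For a positive mismatch bound, finite-time entry at the limiting radius is guaranteed exactly when there is no balanced mode. For constant mismatch and a bounded regressor, the adaptive controllers converge under \eqref{eq:S}, which cannot in general be replaced by \eqref{eq:old}.

\appendices

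\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{IEEEproof}
Condition \eqref{eq:cond} and $\m F\succeq\m 0$ give $\Hs\succ\m 0$. Letting $\lambda\uparrow\ls$ in \eqref{eq:cond} gives $\mu\m H-\ls\m I_n\succeq\m F$. So, by Assumption~\ref{as:f}, the map
\[
\m g(\m y)\triangleq\mu\m H\m y-\ls\m y-\m f(\m y)
\]
is monotone. With $\m d_i=\m G(\m x_i)\bg_i$, equation \eqref{eq:net} reads
\[
\dot{\m x}_i+\ls\m x_i=\m d_i-\m g(\m x_i)-\m H\Big(\sum_j l_{ij}\m x_j-\mu\m x_i\Big).
\]
Multiply by $2\m e_i^T$ and sum over $i$. Since $\sum_i\m e_i=\m 0$ and $\m L$ has zero row sums, we may replace $\m x$ by $\m e$ in the linear terms. If $\m E$ is the matrix with rows $\m e_i^T$, the result is
\begin{align}
\frac{d}{dt}\|\m e\|^2+2\ls\|\m e\|^2={}&2\m e^T\m d\nonumber\\
&-\frac2N\sum_{i<j}(\m x_i-\m x_j)^T[\m g(\m x_i)-\m g(\m x_j)]\nonumber\\
&-2\tr\big[\Hs\,\m E^T(\m L-\mu\m I_N)\m E\big].\label{eq:id}
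\end{align}
The second line comes from writing $\m e_i=\frac1N\sum_j(\m x_i-\m x_j)$ and pairing $(i,j)$ with $(j,i)$. In the third, $\Hs$ replaces $\m H$ because $\m L$ is symmetric.

The sum over pairs is nonnegative because $\m g$ is monotone. The trace is nonnegative because the columns of $\m E$ sum to zero, so that $\m E^T(\m L-\mu\m I_N)\m E\succeq\m 0$. Finally, $\|\m d\|\le\ls r$ gives $2\m e^T\m d\le\ls(\|\m e\|^2+r^2)$. Therefore
\[
\frac{d}{dt}\big(\|\m e\|^2-r^2\big)\le-\ls\big(\|\m e\|^2-r^2\big).
\]
Thus $\exp(\ls t)(\|\m e\|^2-r^2)$ is nonincreasing, which is \eqref{eq:main}, and \eqref{eq:time} follows. An admissible $\lambda$ is smaller than $\ls$, so for $\delta>0$ the choice $\varepsilon=\sqrt N\delta/\lambda>r$ gives \eqref{eq:bound}.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:end}}\label{app:end}

\begin{IEEEproof}
(a) For $\m v$ with $\sum_i\m v_i=\m 0$, let $\m Y$ have rows $\m v_i^T$, and put
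\[
Q(\m v)=\sum_{i,j}l_{ij}\m v_i^T\m H\m v_j-\sum_i\m v_i^T\m F\m v_i .
\]
Then
\begin{align*}
Q(\m v)-\ls\|\m v\|^2={}&\tr\big[\Hs\m Y^T(\m L-\mu\m I_N)\m Y\big]\\
&+\sum_i\m v_i^T(\mu\Hs-\Fs-\ls\m I_n)\m v_i .
\end{align*}
Both terms are nonnegative. Since $\Hs\succ\m 0$, both vanish only if \eqref{eq:mode} holds. Also $\sum_i\|\m v_i\|\le\sqrt N\|\m v\|$, with equality only if all $\|\m v_i\|$ agree. If there is no balanced mode, these two equality cases cannot occur together for $\m v\neq\m 0$. By compactness,
\[
\theta\triangleq\max_{\|\m v\|=1,\ \sum_i\m v_i=\m 0}\frac{\delta\sum_i\|\m v_i\|}{Q(\m v)}<r .
\]
Summing over pairs as in \eqref{eq:id}, now for the monotone map $\m F\m y-\m f(\m y)$, gives $\sum_i\m e_i^T\m f(\m x_i)\le\sum_i\m e_i^T\m F\m e_i$. So, while $\|\m e\|\ge r$,
\begin{align*}
\frac12\frac d{dt}\|\m e\|^2&\le-Q(\m e)+\delta\sum_i\|\m e_i\|\\
&\le-Q(\m e)\Big(1-\frac\theta{\|\m e\|}\Big)\le-\ls r(r-\theta).
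\end{align*}
The last quantity is a negative constant, so $\|\m e\|\le r$ at some finite time. By \eqref{eq:main}, started at that time, this persists.

(b) Let $\m v$ be a balanced mode. Summing the first equation of \eqref{eq:mode} over $i$ gives $\sum_i\m v_i=\m 0$. Take $\Omega=\R^n$, $\m G=\m I_n$, $\mathcal P$ the closed ball of radius $\delta$, $\bg_i=\delta\m v_i$, and
\[
\m f(\m y)=\big(\Fs+\mu(\m H-\Hs)\big)\m y .
\]
Assumption~\ref{as:f} holds with equality, and Assumption~\ref{as:d} holds. By \eqref{eq:mode}, $\m x_i=\rho(t)\m v_i$ solves \eqref{eq:net} when $\dot\rho=-\ls\rho+\delta$. The choice $\rho=\delta/\ls+\exp(-\ls t)$ gives $\|\m e(t)\|=r+\sqrt N\exp(-\ls t)$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:adapt}}\label{app:adapt}

\begin{IEEEproof}
We use the Lyapunov function of \cite{Source}, with the gains included:
\[
V=\m w^T(\m P\otimes\m I_n)\m w+\sum_i\|\tilde\bg_i\|^2/k_i .
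\]
Let $\m h(\m y)=\m F\m y-\m f(\m y)$, which is monotone. Along \eqref{eq:loop} the terms containing $\m G$ cancel, and summing over pairs gives
\begin{align*}
\tfrac12\dot V={}&-\m w^T\m S\m w-\sum_iz_i'(\m x_i-\m s)^T[\m h(\m x_i)-\m h(\m s)]\\
&-\sum_{i<j}|c_{ij}|(\m x_i-\m x_j)^T[\m h(\m x_i)-\m h(\m x_j)]\\
\le{}&-\m w^T\m S\m w .
\end{align*}
Hence $\m w$ and $\tilde\bg$ are bounded and $\|\m w\|^2$ is integrable. Under either hypothesis on $\m G$, the matrices $\m G(\m x_i)$ are then bounded.

We finish with a one-sided version of a standard substitute for Barbalat's lemma; compare \cite{Tao}. By \eqref{eq:loop} and Assumption~\ref{as:f}, $\frac d{dt}\|\m w\|^2\le\kappa$ for a constant $\kappa\ge0$. So
\[
\|\m w(t)\|^4-2\kappa\int_{t_0}^t\|\m w(\tau)\|^2\,d\tau
\]
is nonincreasing and bounded below. Thus $\|\m w\|$ has a limit, and integrability forces this limit to be zero.

If $\m M$ is symmetric and commutes with $\m P$, take a common orthonormal eigenbasis, with eigenvalues $\nu_i$ and $\pi_i>0$ respectively. In this basis $\m S$ is block diagonal with blocks $\pi_i(\nu_i\Hs-\Fs)$. So \eqref{eq:S} and \eqref{eq:old} are equivalent.
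\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Pecora}
L.~M. Pecora and T.~L. Carroll, ``Master stability functions for synchronized coupled systems,'' \emph{Phys. Rev. Lett.}, vol.~80, no.~10, pp.~2109--2112, 1998.

\bibitem{WuChua}
C.~W. Wu and L.~O. Chua, ``Synchronization in an array of linearly coupled dynamical systems,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~42, no.~8, pp.~430--447, 1995.

\bibitem{LuChen}
W.~Lu and T.~Chen, ``New approach to synchronization analysis of linearly coupled ordinary differential systems,'' \emph{Physica D}, vol.~213, no.~2, pp.~214--230, 2006.

\bibitem{Sun}
J.~Sun, E.~M. Bollt, and T.~Nishikawa, ``Master stability functions for coupled nearly identical dynamical systems,'' \emph{Europhys. Lett.}, vol.~85, no.~6, 60011, 2009.

\bibitem{Allerton}
S.~Manaffam, A.~Seyedi, A.~Vosoughi, and T.~Javidi, ``Bounded stability in networked systems with parameter mismatch and adaptive decentralized estimation,'' in \emph{Proc. 53rd Allerton Conf.}, 2015, pp.~181--186; arXiv:1511.05610.

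\bibitem{Source}
S.~Manaffam, A.~Seyedi, A.~Vosoughi, and T.~Javidi, ``Synchronization in networked systems with parameter mismatch: Adaptive decentralized and distributed controls,'' arXiv:1607.06778, 2016.

\bibitem{DeLellis}
P.~DeLellis, M.~di~Bernardo, and D.~Liuzza, ``Convergence and synchronization in heterogeneous networks of smooth and piecewise smooth systems,'' \emph{Automatica}, vol.~56, pp.~1--11, 2015; arXiv:1404.1835.

\bibitem{Chen21}
T.~Chen, ``New approach to quasi synchronization of coupled heterogeneous complex networks,'' arXiv:2106.02816, 2021.

\bibitem{Fiedler}
M.~Fiedler, ``Algebraic connectivity of graphs,'' \emph{Czechoslovak Math. J.}, vol.~23, no.~2, pp.~298--305, 1973.

\bibitem{Pinning}
T.~Chen, X.~Liu, and W.~Lu, ``Pinning complex networks by a single controller,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~54, no.~6, pp.~1317--1326, 2007.

\bibitem{Tao}
G.~Tao, ``A simple alternative to the Barb\u{a}lat lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~5, p.~698, 1997.

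\end{thebibliography}

\end{document}
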